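\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}

\title{Short proofs of eigenvalue bounds for the preconditioning\\
of linear parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We give short, self-contained proofs of the two theorems of Blank (arXiv:2408.04954) on linear parabolic control problems with an end-time target, discretized by the implicit Euler method and conforming finite elements. For the reduced problem, the distance of an eigenvalue from the control weight is written as a quotient of two norms of a solution of the homogeneous adjoint equation. This gives a mesh-independent bound with no estimate for the state equation and no Gronwall argument. Where the zero-order coefficient takes negative values, we assume that all time steps are small enough. The original statement restricts only the last step, which we show to be insufficient in general. For the all-at-once approach, the eigenvalue distribution under the exactly applied preconditioner follows from two sums of squares and one test subspace.

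\section{Introduction}

A discretized parabolic control problem can be solved in reduced form, with the control as the only unknown, or all at once, as a saddle point system for state, control and adjoint. In both cases the cost of a Krylov method depends on eigenvalue bounds, and one wants these to be independent of the meshes.

Preconditioners for saddle point systems are surveyed in \cite{BGL}. Control of the heat equation with a target on the whole time interval is treated in \cite{MSS,PSW}. For systems with a highly singular leading block, Greif and Sch\"otzau \cite{GS} analyze a block diagonal preconditioner based on augmentation; see also \cite{GGV}. Bradley and Greif \cite{BG} rederive its eigenvalues by means of projectors in the case of maximal nullity.

Blank \cite{Blank} allows a non-coercive elliptic part, an end-time target and meshes that vary in time, and proves two theorems. Theorem~3.1 of that paper confines the eigenvalues of the reduced operator to a mesh-independent interval $[\lambda,\lambda+\gamma]$, where $\lambda$ is the control weight. The proof estimates the inhomogeneous state equation by a scaled Young inequality and the discrete Gronwall lemma. Theorem~4.1 describes the spectrum of a preconditioned saddle point matrix. Its proof invokes \cite[Theorem~2.2]{GS} and then analyzes an auxiliary generalized eigenvalue problem.

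\medskip
We reprove both theorems and their corollaries. For the first, we use that an eigenfunction with eigenvalue $\eta\ne\lambda$ is a multiple of its own adjoint state $p$. This gives
\[
\eta-\lambda=\|p\|_{L^2(Q)}^2\,/\,\|p_{N+1}\|_{L^2(\Omega)}^2 ,
\]
where $p_{N+1}$ is the terminal value of $p$. The adjoint equation has no source term, so a one-step inequality bounds the quotient. For the second theorem, we write the sum and the difference of preconditioner and system matrix as sums of squares. Their kernels are the eigenspaces for $-1$ and $1$, and one explicit subspace locates all other eigenvalues. Neither the theorem of \cite{GS} nor an auxiliary eigenvalue problem is needed.

The individual tools are classical. Passing from the control to the terminal value of the adjoint is the duality behind the Hilbert uniqueness method and its Gramian \cite{GL,Boyer}. The one-step inequality is the usual stability estimate for the implicit Euler method \cite{Thomee}. A bound for the adjoint also appears in \cite{Blank}, where it is combined with the state estimate to improve the constant. The test subspace is used as in the Courant--Fischer principle \cite{HJ}. Our contribution is to arrange these tools so that the other steps of the earlier proofs drop out.

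One hypothesis has to be corrected. As printed, \cite[Theorem~3.1]{Blank} asks only that the last time step be small. We prove that statement, indeed with no restriction on the steps, if the zero-order coefficient has a lower bound $c_0>-1/T$, where $T$ is the end time. For a constant coefficient $c\le-1/T$ we show that it is false. For arbitrary bounded $c$ we prove it with the largest step in place of the last one, which is also what the Gronwall argument requires.

Section~2 fixes the setting. Section~3 treats the reduced problem and Section~4 the all-at-once approach. The two proofs are independent of each other.

\section{The control problem and its discretization}

Let $\Omega\subset\R^d$ be a bounded domain, $Q=(0,T)\times\Omega$, $\lambda>0$ and $\alpha,c\in L^\infty(Q)$ with $\alpha\ge0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and add the index $Q$ for those of $L^2(Q)$. The problem is to minimize
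\[
\tfrac12\|y(T)-y_\Omega\|^2+\tfrac\lambda2\|u\|_Q^2
\quad\text{subject to}\quad
\partial_ty-\operatorname{div}(\alpha\nabla y)+cy=u,\quad y(0)=y_0,
\]
with homogeneous Neumann conditions. In the tracking variant the first term is $\frac12\|y-y_Q\|_Q^2$. The data $y_0,y_\Omega,y_Q$ affect only the right-hand sides of the linear systems, so we set them to zero.

Let $0=t_0<\dots<t_N=T$, $\tau_j=t_j-t_{j-1}$ and $\tau_{\max}=\max_j\tau_j$. Discrete functions are constant in time on each interval, so that $(u,p)_Q=\sum_j\tau_j(u_j,p_j)$. Fix a constant $c_0\le c$. The coefficients on the $j$-th interval, for instance the time averages, satisfy $\alpha_j\ge0$ and $c_j\ge c_0$. Hence
\begin{equation}\label{form}
a_j(v,\varphi):=(\alpha_j\nabla v,\nabla\varphi)+(c_jv,\varphi)
\quad\text{satisfies}\quad a_j(v,v)\ge c_0\|v\|^2 .
\end{equation}
We put $\kappa:=\max\{0,-c_0\}$.

In the time-discrete problem, $u_j\in L^2(\Omega)$ and $V_j=H^1(\Omega)$. In the fully discrete problem, $u_j\in V_j=S_h^{(j)}$, where $S_h^{(j)}\subset H^1(\Omega)$ is a finite element space that may change with $j$. The state $y=y(u)$ for a control $u$ and the adjoint $p=p(z)$ for a terminal value $z\in L^2(\Omega)$ are given by $y_j,p_j\in V_j$ with
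\begin{align}
(y_j-y_{j-1},\varphi)+\tau_ja_j(y_j,\varphi)&=\tau_j(u_j,\varphi), & y_0&=0,\label{state}\\
(\varphi,p_j-p_{j+1})+\tau_ja_j(\varphi,p_j)&=0, & p_{N+1}&=z,\label{adj}
\end{align}
for all $\varphi\in V_j$ and $j=1,\dots,N$. The reduced operator is
\begin{equation}\label{F}
Fu:=\lambda u+p\bigl(y_N(u)\bigr).
\end{equation}
As in \cite{Blank}, it is called $F_\tau$ in the time-discrete case and $F_{\tau,h}$ in the fully discrete case.

If $\kappa\tau_{\max}<1$, then \eqref{form} shows that \eqref{state} and \eqref{adj} have at most one solution. Solutions exist in the fully discrete case. By the Lax--Milgram lemma they exist in the time-discrete case if each $\alpha_j$ has a positive lower bound. If $\alpha$ degenerates, $F_\tau$ is understood on the subspace of controls for which \eqref{F} is defined. The proofs use only the equations and cover this case too.

Choose bases $(\phi_l^{(j)})_l$ of the spaces $S_h^{(j)}$, with mass matrices $M_j$, and mark coefficient vectors by a bar. Put
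\[
\cM=\operatorname{diag}(M_1,\dots,M_N),\quad
D=\operatorname{diag}(\tau_1I,\dots,\tau_NI),\quad
E=\operatorname{diag}(0,\dots,0,M_N).
\]
Let $\cK$ be the block lower bidiagonal matrix with
\[
\cK_{jj}=\tau_j^{-1}M_j+\bigl(a_j(\phi_l^{(j)},\phi_k^{(j)})\bigr)_{k,l},\qquad
\cK_{j,j-1}=-\tau_j^{-1}\bigl((\phi_l^{(j-1)},\phi_k^{(j)})\bigr)_{k,l}.
\]
It is invertible if $\kappa\tau_{\max}<1$. Equation \eqref{state} reads $\cK\bar y=\cM\bar u$, and \eqref{adj} with $z=y_N$ reads $\cK^TD\bar p=E\bar y$. Thus $F_{\tau,h}$ has the matrix
\[
\bar F_{\tau,h}=\lambda I+D^{-1}\cK^{-T}E\cK^{-1}\cM .
\]
Depending on the scaling of the multiplier, the unreduced optimality system has the matrix
\[
\cT=\begin{pmatrix}E&0&\cK^TD\\0&\lambda D\cM&-D\cM\\D\cK&-D\cM&0\end{pmatrix}
\quad\text{or}\quad
\cT_{disc}=\begin{pmatrix}E&0&\cK^T\\0&\lambda D\cM&-\cM\\\cK&-\cM&0\end{pmatrix}.
\]

\section{Eigenvalue bounds for the reduced problem}

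Let $\kappa\tau_{\max}<1$, $y=y(u)$ and $p=p(z)$. We need two facts. First, test \eqref{state} with $p_j$ and \eqref{adj} with $y_j$. The difference is $\tau_j(u_j,p_j)=(y_j,p_{j+1})-(y_{j-1},p_j)$, and summation gives
\begin{equation}\label{dual}
(u,p)_Q=(y_N,z).
\end{equation}
Second, testing \eqref{adj} with $p_j$ gives $(1+\tau_jc_0)\|p_j\|^2\le(p_j,p_{j+1})\le\|p_j\|\,\|p_{j+1}\|$. Hence $\|p_j\|\le\pi_j\|z\|$ with $\pi_j:=\prod_{i=j}^N(1+\tau_ic_0)^{-1}$, and so
\begin{equation}\label{decay}
\|p\|_Q^2\le\gamma_\tau\|z\|^2,\qquad \gamma_\tau:=\sum_{j=1}^N\tau_j\pi_j^2 .
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{Blank}}]\label{thm1}
Let $\kappa\tau_{\max}\le\delta<1$. In any space dimension and for any spaces $S_h^{(j)}$, all eigenvalues of $F_\tau$, $F_{\tau,h}$ and $\bar F_{\tau,h}$ lie in
\[
[\lambda,\lambda+\gamma_\tau]\subset[\lambda,\lambda+\gamma],\qquad
\gamma:=T\exp\Bigl(\frac{2\kappa T}{1-\delta}\Bigr).
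\]
At most $\dim S_h^{(N)}$ eigenvalues of $F_{\tau,h}$ and of $\bar F_{\tau,h}$, counted with multiplicity, differ from $\lambda$.
\end{theorem}

\begin{proof}
By \eqref{dual}, $(v,Fu)_Q=\lambda(v,u)_Q+(y_N(v),y_N(u))$. So $F$ is symmetric and its eigenvalues are real. Let $Fu=\eta u$ with $u\ne0$ and $\eta\ne\lambda$, and put $z=y_N(u)$. Then $p=p(z)=(\eta-\lambda)u\ne0$, and in particular $z\neq0$. Now \eqref{dual} and \eqref{decay} give
\[
(\eta-\lambda)\|z\|^2=(\eta-\lambda)(u,p)_Q=\|p\|_Q^2\le\gamma_\tau\|z\|^2 ,
\]
so $0<\eta-\lambda\le\gamma_\tau$. The bound $\gamma_\tau\le\gamma$ follows from
\[
(1+\tau_ic_0)^{-1}\le1+\frac{\kappa\tau_i}{1-\kappa\tau_i}\le\exp\Bigl(\frac{\kappa\tau_i}{1-\delta}\Bigr).
\]
Finally, $F_{\tau,h}-\lambda I$ factors through $y_N\in S_h^{(N)}$, so its rank is at most $\dim S_h^{(N)}$.
\end{proof}

If $\kappa>0$, the choice $\delta=\frac12$ gives $\gamma=Te^{4\kappa T}$ for all meshes with $\tau_{\max}\le\bar\tau:=1/(2\kappa)$. If $c_0>-1/T$, the choice $\delta=\kappa T$ admits every time mesh. For Dirichlet conditions the same proof applies with $H_0^1(\Omega)$ in place of $H^1(\Omega)$.

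The two corollaries in \cite[Section~3]{Blank} follow quickly.

\begin{corollary}
Under the assumption of Theorem~\ref{thm1}, the matrices
\[
\cR=\lambda D\cM+\cM\cK^{-T}E\cK^{-1}\cM,\qquad
\cR_Q=\lambda D\cM+\cM\cK^{-T}D\cM\cK^{-1}\cM
\]
of the end-time problem and of the tracking problem are symmetric positive definite. The eigenvalues of $(D\cM)^{-1}\cR$ lie in $[\lambda,\lambda+\gamma]$, and at most $\dim S_h^{(N)}$ of them differ from $\lambda$. The eigenvalues of $(D\cM)^{-1}\cR_Q$ lie in $[\lambda,\lambda+T\gamma]$.
\end{corollary}

\begin{proof}
Symmetry and definiteness are visible from the formulas, and $(D\cM)^{-1}\cR=\bar F_{\tau,h}$. For the tracking problem, \eqref{dual} and \eqref{decay} with $z=y_N$ give $\|y_N\|^2\le\sqrt\gamma\,\|u\|_Q\|y_N\|$. The same argument on $(0,t_j)$ gives $\|y_j\|^2\le\gamma\|u\|_Q^2$ for every $j$. Hence $\|y\|_Q^2\le T\gamma\|u\|_Q^2$. It remains to note that $\bar u^T\cR_Q\bar u=\lambda\|u\|_Q^2+\|y\|_Q^2$ and $\bar u^TD\cM\bar u=\|u\|_Q^2$.
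\end{proof}

The next result is not needed for the bounds above. It shows that $\gamma_\tau$ cannot be improved and explains why the largest step must be restricted.

\begin{proposition}\label{sharp}
Let $c\equiv c_0$ be constant, and let every $V_j$ contain the constant functions.
\begin{itemize}
\item[(a)] If $\kappa\tau_{\max}<1$, the largest eigenvalue of $F$ is $\lambda+\gamma_\tau$.
\item[(b)] If $c_0\le-1/T$, then for every $\bar\tau>0$ the largest eigenvalue is unbounded over the time meshes with $\tau_N\le\bar\tau$ and $\kappa\tau_{\max}<1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The adjoint for $z\equiv1$ is $p_j\equiv\pi_j$. The state for the control $u=p$ is constant in space, and \eqref{dual} gives $y_N\equiv\gamma_\tau$. Hence $Fu=(\lambda+\gamma_\tau)u$.

(b) For $0<\varepsilon<1$ take $\tau_1=(1-\varepsilon)/\kappa<T$, and divide $[t_1,T]$ into steps of length at most $\min\{\bar\tau,1/(2\kappa)\}$. All factors of $\pi_1$ exceed $1$, and the first equals $1/\varepsilon$. So $\gamma_\tau\ge(1-\varepsilon)/(\kappa\varepsilon^2)$, which tends to infinity as $\varepsilon\to0$.
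\end{proof}

\subsection{Comparison with the numerical evidence}

For constant $c\ne0$ and uniform steps $\tau$, summing the geometric series gives
\begin{equation}\label{closed}
\gamma_\tau=\frac{1-(1+\tau c)^{-2N}}{c\,(2+\tau c)} .
\end{equation}
The same sum arises in the analysis of the scalar test equation in \cite{GKS}. Proposition~\ref{sharp}(a) explains why the largest eigenvalues computed in \cite{Blank} do not depend on $\alpha$, $h$ or $d$. For $\lambda=T=1$ and $N=1000$ the values are as follows, with ours truncated to six digits.
\begin{center}\small
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$c$&$100$&$10$&$1$&$-1$&$-10$&$-15$\\\hline
\cite[Table 1]{Blank}&1.00476&1.04975&1.43204&4.24815&$2.69623\cdot10^7$&$4.70925\cdot10^{12}$\\\hline
$1+\gamma_\tau$&1.00476&1.04975&1.43204&4.19982&$2.69623\cdot10^7$&$4.50492\cdot10^{11}$\\\hline
\end{tabular}
\end{center}
Four entries agree. The reported entries for $c=-1$ and $c=-15$ agree in all digits with \eqref{closed} for $N=100$, which suggests that they were computed on that mesh.

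\section{Eigenvalue distribution for the all-at-once approach}

The following is \cite[Theorem~4.1]{Blank}, without the assumption made there that $B_1$ has full rank. The last sentence of the statement is added for use in the corollary.

\begin{theorem}\label{thm2}
Let $A_1\in\R^{n\times n}$ be symmetric positive semidefinite with $\dim\ker A_1=r$, and let $A_2\in\R^{m\times m}$ be symmetric positive definite. Let $B_1\in\R^{m\times n}$, let $B_2\in\R^{m\times m}$ be invertible, and let $\lambda>0$. With $G:=B_2^{-1}B_1$ define
\[
\cA=\begin{pmatrix}A_1&0&B_1^T\\0&\lambda A_2&B_2^T\\B_1&B_2&0\end{pmatrix},\qquad
\cP=\begin{pmatrix}A_1+G^TA_2G&G^TA_2&0\\A_2G&(1+\lambda)A_2&0\\0&0&B_2A_2^{-1}B_2^T\end{pmatrix},
\]
and assume that $\cA$ is invertible. Then $\cP$ is positive definite, and the spectrum of $\cP^{-1}\cA$ consists of
\begin{itemize}
\item the eigenvalue $1$, of multiplicity $n+m$,
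\item the eigenvalue $-1$, of multiplicity $r$,
\item $m-r$ eigenvalues in $(-1,-\frac1{1+\lambda}]$.
\end{itemize}
If $B_1$ has rank $m$, then $-\frac1{1+\lambda}$ is not an eigenvalue.
\end{theorem}

\begin{proof}
Write $\langle v,v'\rangle=v^TA_2v'$ and $|v|^2=\langle v,v\rangle$. For $x=(y,u,p)\in\R^n\times\R^m\times\R^m$ put
\[
w=u+Gy,\qquad q=A_2^{-1}B_2^Tp,\qquad e=y^TA_1y+\lambda|u|^2\ge0 .
\]
The map $p\mapsto q$ is bijective, and
\begin{equation}\label{forms}
x^T\cA x=e+2\langle w,q\rangle,\qquad x^T\cP x=e+|w|^2+|q|^2 .
\end{equation}
Therefore
\[
x^T(\cP-\cA)x=|w-q|^2,\qquad x^T(\cP+\cA)x=2e+|w+q|^2 .
\]
So $\cP-\cA$ and $\cP+\cA$ are positive semidefinite, and their kernels are
\[
\{q=w\}\qquad\text{and}\qquad\{A_1y=0,\ u=0,\ q=-w\},
\]
of dimensions $n+m$ and $r$. A vector in both kernels lies in $\ker\cA=\{0\}$, so the sum $2\cP$ is positive definite. Hence $\cP^{-1}\cA$ has a $\cP$-orthonormal eigenbasis with eigenvalues $-1\le\mu_1\le\dots\le\mu_{n+2m}\le1$. The two kernels are the eigenspaces for $1$ and $-1$. In particular, the eigenvalues different from $1$ are exactly $\mu_1,\dots,\mu_m$.

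On the $m$-dimensional subspace $Z=\{y=0,\ q=-(1+\lambda)u\}$ we have $w=u$, and \eqref{forms} becomes
\[
x^T\cA x=-(2+\lambda)|u|^2,\qquad x^T\cP x=(1+\lambda)(2+\lambda)|u|^2 .
\]
The eigenvectors with indices $m,\dots,n+2m$ span a space of codimension $m-1$, which contains some $x\in Z\setminus\{0\}$. Thus
\begin{equation}\label{ray}
\mu_m\le\frac{x^T\cA x}{x^T\cP x}=-\frac1{1+\lambda},
\end{equation}
and the three items are proved.

For the last sentence, suppose that equality holds in \eqref{ray}. Then $\cA x=\mu_m\cP x$, and the first block row reads $G^TA_2(q-\mu_mu)=0$. If $B_1$ has rank $m$, then $G^T$ is injective and $q=\mu_mu$. Since also $q=-(1+\lambda)u$ and $\mu_m\ne-(1+\lambda)$, we get $x=0$, a contradiction.
\end{proof}

For the control problem take $A_1=E$ and $A_2=D\cM$. The choice $(B_1,B_2)=(D\cK,-D\cM)$ gives $\cA=\cT$, and $(B_1,B_2)=(\cK,-\cM)$ gives $\cA=\cT_{disc}$. In both cases $G=-\cM^{-1}\cK$ and
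\[
\cP=\begin{pmatrix}E+\cK^TD\cM^{-1}\cK&-\cK^TD&0\\-D\cK&(1+\lambda)D\cM&0\\0&0&C\end{pmatrix},
\]
with $C=D\cM$ for $\cT$ and $C=D^{-1}\cM$ for $\cT_{disc}$. These are the preconditioners $\cP_{\cT}$ and $\cP_{\cT_{disc}}$, which are given in factored form in \cite{Blank}.

\begin{corollary}[{\cite[Corollary 4.2]{Blank}}]
Let $\cK$ be invertible, as is the case if $\kappa\tau_{\max}<1$. Put $m=\sum_j\dim S_h^{(j)}$ and $s=\dim S_h^{(N)}$. Each of $\cP_{\cT}^{-1}\cT$ and $\cP_{\cT_{disc}}^{-1}\cT_{disc}$ has the eigenvalue $1$ with multiplicity $2m$, the eigenvalue $-1$ with multiplicity $m-s$, and $s$ eigenvalues in $(-1,-\frac1{1+\lambda})$.
\end{corollary}

\begin{proof}
Here $n=m$, $r=m-s$, and $B_1$ is invertible, so we only have to check that $\cA$ is invertible. If $\cA x=0$, the third block row gives $w=0$. Then $e=x^T\cA x=0$ by \eqref{forms}, so $u=0$. The last two block rows now give $p=0$ and $y=0$.
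\end{proof}

\section{Conclusions}

The bound for the reduced problem needs only the duality identity \eqref{dual} and the stability \eqref{decay} of the homogeneous adjoint equation. For $\kappa\tau_{\max}\le\delta<1$ it bounds the condition number by $1+\gamma/\lambda$, independently of the meshes. The eigenvalue distribution for the all-at-once approach needs only the two quadratic forms \eqref{forms}. As in the theorems of \cite{Blank}, all subproblems are assumed to be solved exactly. We make no claim about the inexact preconditioner used in the experiments of that paper.

\end{document}
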